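# THE BEST NUMBER OF TERMS IN HERMITE SERIES PLUG-IN ESTIMATION: EXACT RATES FOR DENSITY FUNCTIONALS AND BANDWIDTHS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The plug-in bandwidths of Tenreiro (2020) estimate $\theta_r=\int (f^{(r)})^2$ by a sum of squared empirical Hermite coefficients, with a number of terms that may depend on the sample. We find the best rate that any choice of this number can give. Let $r\ge1$, let $f^{(r)}$ range over a ball of functions with $p\ge1$ derivatives and $q\ge1$ moments in $L_2$, and let a fixed interval carry at least half of the mass of $f$. The exact rate is the slower of the classical minimax rate and $n^{-\beta}$, where
$$\beta=\frac{2u+1-u/v}{2u+2r+1},\qquad u=\min\{p,q\},\quad v=\max\{p,q\}.$$
For $u<r+1/2$ the lower bound $n^{-\beta}$ holds even for an oracle who knows both the sample and the density. We also obtain the exact rates of the two plug-in bandwidths, for the Gaussian kernel and a polynomial range of numbers of terms, when $p=q$ or $u\ge5/4$.

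**Keywords:** Bandwidth selection; Hermite series; quadratic functionals; oracle lower bounds; interpolation inequalities.

**AMS Subject Classification (2010):** 62G07; 62G20.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on the real line. Let $h_0$ be a bandwidth minimising the mean integrated square error (MISE) of the kernel estimator of $f$ with the Gaussian kernel (for its existence see Chacón et al., 2007). Direct plug-in selectors start from one of the approximations
$$h_1=\Big(\frac{k_0}{n\theta_2}\Big)^{1/5},\qquad h_2=h_1\Big(1+\frac{3}{20}\,\frac{\theta_3}{\theta_2}\,h_1^2\Big) \tag{1}$$
to $h_0$, where $k_0=1/(2\sqrt\pi)$, $\theta_r=\|f^{(r)}\|^2$ and $\|\cdot\|$ is the $L_2$ norm. Tenreiro (2020) replaces $\theta_r$ by
$$\hat\theta_{r,m}=\sum_{k=0}^m\hat a_{r,k}^2,\qquad \hat a_{r,k}=\frac{(-1)^r}{n}\sum_{i=1}^n\varphi_k^{(r)}(X_i), \tag{2}$$
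where $\varphi_0,\varphi_1,\dots$ are the orthonormal Hermite functions and $m=\hat m(X_1,\dots,X_n)$.

His theory concerns the class $\mathscr D_{r,p}$ of densities with bounded derivatives up to order $r+p$ and with $x^{r+p-l}f^{(l)}\in L_2$ for $r\le l\le r+p$. For $\hat m$ of a suitable polynomial order he obtains the rate $n^{-p/(p+r+5/6)}$ if $1\le p\le r$, and $n^{-1/2}$ if $p\ge r+1$. The minimax rate for $r+p$ derivatives is the slower of $n^{-4p/(4p+4r+1)}$ and $n^{-1/2}$ (Bickel and Ritov, 1988, Laurent, 1997). Hall and Marron (1991) give lower bounds for the estimation of $h_0$. Hjort (2026) builds selectors from a different Hermite expansion, that of the density of $X_1-X_2$.

Part of the gap between these two rates is easily closed. Hermite projection estimators of $f^{(r)}$ have integrated variance of order $m^{r+1/2}/n$ (Belomestny et al., 2019, Comte et al., 2020), and this turns $5/6$ into $1/2$.

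The rest of the gap is a question about $\hat m$. Truncation biases (2) downwards and the diagonal terms bias it upwards. As Jones and Sheather (1991) observed for kernel estimators, careful tuning can make such biases cancel. Since $m\mapsto\hat\theta_{r,m}$ is nondecreasing, one may even try to stop at the moment when it passes $\theta_r$. Bias and variance calculations at a fixed $m$ do not show how well this can be done, and we know of no earlier result that does.

The purposes of this paper are: 1) to find the exact rate of (2) under the best rule $\hat m$; 2) to do the same for the plug-in bandwidths; 3) to construct individual densities at which no rule does better. The answer depends on the size of the jump by which $\hat\theta_{r,m}$ passes $\theta_r$. In $\mathscr D_{r,p}$ a single index measures both smoothness and decay. We give them separate indices, and their ratio turns out to govern the jump.

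Section 2 states the results for $\theta_r$ and Section 3 those for bandwidths. Section 4 describes rules that attain the bounds. The proofs are in Section 5. Throughout, the basis has the fixed location and scale used in (2).

## 2. Exact rates for Hermite series estimators of $\theta_r$

Fix an integer $r\ge1$ and real numbers $p,q\ge1$. Write $\langle x\rangle=(1+x^2)^{1/2}$, and let $\mathcal F$ be the unitary Fourier transform. Let $\mathscr F=\mathscr F_r(p,q,L)$ be the set of densities with
$$\|\langle\xi\rangle^p\mathcal Ff^{(r)}\|\le L,\qquad \|\langle x\rangle^qf^{(r)}\|\le L,\qquad \int_{-L}^Lf\ge\tfrac12. \tag{3}$$
We take $L$ large enough for the standard normal density $f_{\rm N}$ to satisfy (3) strictly. Every member of $\mathscr D_{r,p}$ belongs to $\mathscr F_r(p,p,L)$ for some $L$. With $u=\min\{p,q\}$ and $v=\max\{p,q\}$, put
$$\alpha=\min\Big\{\frac12,\frac{4p}{4p+4r+1}\Big\},\qquad \beta_0=\frac{2u}{2u+2r+1},\qquad \beta=\frac{2u+1-u/v}{2u+2r+1}. \tag{4}$$

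We say that a family of procedures has *exact rate* $\rho_n$ if some member has error $O_p(\rho_n)$ uniformly on $\mathscr F$ and if, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf\ \sup_{f\in\mathscr F}\mathrm P_f\big(|\text{error}|>c\rho_n\big)>0,$$
where the infimum is over the family.

**Theorem 1.** *Let $r\ge1$ and $p,q\ge1$, and consider the estimation of $\theta_r$ on $\mathscr F$.*

(a) All estimators. *The exact rate is $n^{-\alpha}$.*

(b) Deterministic number of terms. *The estimators $\hat\theta_{r,m}$ with $m=m(n)$ have exact rate $n^{-\min\{\beta_0,1/2\}}$.*

(c) Arbitrary number of terms. *The estimators $\hat\theta_{r,\hat m}$, where $\hat m$ is any statistic with values in $\{0,1,\dots\}$, have exact rate $n^{-\min\{\alpha,\beta\}}$.*

Part (a) is the classical rate and part (b) is what the known variance bounds suggest. Both are included for comparison with part (c). The obstruction behind part (c) remains when $f$ is known.

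**Theorem 2.** *Let $r\ge1$, $p,q\ge1$ and $u<r+1/2$.*

(a) Oracle lower bound. *For some $c>0$,*
$$\liminf_{n\to\infty}\sup_{f\in\mathscr F}\mathrm P_f\Big(\inf_{m\ge0}|\hat\theta_{r,m}-\theta_r|>cn^{-\beta}\Big)\ge\tfrac12 .$$

(b) A single density. *For every positive sequence $\varepsilon_n\to0$ there is $f\in\mathscr F$ such that*
$$\limsup_{n\to\infty}\mathrm P_f\Big(\inf_{m\ge0}|\hat\theta_{r,m}-\theta_r|>\varepsilon_nn^{-\beta}\Big)\ge\tfrac13 .$$
*If $p=q$ is an integer, $f$ can be taken in $\mathscr D_{r,p}$.*

**Remark 1.** For $p=q$ we have $\beta=\beta_0$. Thus on $\mathscr D_{r,p}$ with $1\le p\le r$, Tenreiro's exponent can be raised to $p/(p+r+1/2)$, and no choice of $\hat m$ raises it further. For $p\ne q$ and $u<r+1/2$, a data-driven rule gains a power of $n$ over every deterministic one. Some rule attains $n^{-1/2}$ on $\mathscr F$ if and only if
$$p\ge r+\tfrac14\qquad\text{and}\qquad u\Big(1-\frac1v\Big)\ge r-\tfrac12 .$$
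For $p\le r+1/4$ and $q\ge p$, some rule is minimax in rate if and only if $1/q\le1/p-2/(4p+4r+1)$. The table gives some exponents for $r=2$.

| $(p,q)$ | Tenreiro, on $\mathscr D_{2,u}$ | best deterministic $m$ | best rule $\hat m$ | best estimator |
|---|---|---|---|---|
| (1,1) | 6/23 | 2/7 | 2/7 | 4/13 |
| (2,2) | 12/29 | 4/9 | 4/9 | 8/17 |
| (2,3) | 12/29 | 4/9 | 8/17 | 8/17 |
| (3,2) | 12/29 | 4/9 | 13/27 | 1/2 |
| (4,2) | 12/29 | 4/9 | 1/2 | 1/2 |

**Remark 2.** Tenreiro also studies the version of (2) without diagonal terms, but does not use it in his selectors because it can be poor, or negative, in small samples. Theorem 1(b), (c) and Theorem 2 concern only the sum of squares (2), which is the version he implements.

## 3. Exact rates for the plug-in bandwidth selectors

Now let $r=2$. Put
$$F(x,y)=x^{-1/5}+\tfrac3{20}k_0^{2/5}n^{-2/5}x^{-8/5}y,$$
so that $h_2=(k_0/n)^{1/5}F(\theta_2,\theta_3)$. The two selectors are
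$$\hat h_{1,m}=(k_0/n)^{1/5}\,\hat\theta_{2,m}^{-1/5},\qquad \hat h_{2,m}=(k_0/n)^{1/5}F(\hat\theta_{2,m},\hat\theta_{3,m}). \tag{5}$$
Fix $0<\delta<1/(2u+5)$, and let $\mathscr M_n$ be the set of integers in $[n^\delta,n^{6/17}]$. The rate statements in Theorem 2 of Tenreiro (2020) confine $\hat m$ to a window of order $n^\xi$ with $0<\xi<6/17$. Each such window eventually lies in $\mathscr M_n$ if $\delta$ is small enough.

**Theorem 3.** *Let the kernel be Gaussian, let $r=2$ and $p,q\ge1$, and assume that $p=q$ or $u\ge5/4$. Consider all statistics $\hat m$ with values in $\mathscr M_n$, and measure the error of $\hat h$ by $\hat h/h_0-1$.*

(a) *The selectors $\hat h_{1,\hat m}$ have exact rate $n^{-\min\{\alpha,\beta,2/5\}}$.*

(b) *The selectors $\hat h_{2,\hat m}$ have exact rate $n^{-\min\{\alpha,\beta\}}$.*

(c) *If $\beta<\alpha$, then for every positive sequence $\varepsilon_n\to0$ there is $f\in\mathscr F$ such that*
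$$\limsup_{n\to\infty}\mathrm P_f\Big(\min_{m\in\mathscr M_n}|\hat h_{2,m}/h_0-1|>\varepsilon_nn^{-\beta}\Big)\ge\tfrac13 .$$
*For $p=q\in\{1,2\}$ one can take $f\in\mathscr D_{2,p}$. For $(p,q)=(3,2)$, where $\beta=13/27$, one can take $f\in\mathscr D_{2,2}$ with bounded, integrable and continuous derivatives up to order 4.*

**Remark 3.** The last density meets all the assumptions on $f$ in Theorem 2 of Tenreiro (2020), with his index equal to 2. Hence his condition $p\ge3$ for the rate $n^{-1/2}$ cannot be lowered, whatever rule is used to select a member of $\mathscr M_n$. The same density has five derivatives in $L_2$, so other selectors do attain $n^{-1/2}$ there. The examples with $p=q$ are not claimed to have an integrable fourth derivative.

## 4. The selection of $m$

The upper bounds are attained by stopping the series where it best agrees with a pilot estimate. Let $s=p+r$ and $Q=\lceil n^{2/(4s+1)}\rceil$. For integers $l\le s$ consider the usual spectral cut-off estimator
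$$\tilde\theta_l=\frac1{n(n-1)}\sum_{i\ne j}\ell_l(X_i-X_j),\qquad \ell_l(x)=\frac1{2\pi}\int_{-Q}^Q\xi^{2l}\cos(\xi x)\,d\xi. \tag{6}$$
In Theorem 1(c) we use the smallest minimiser of
$$|\hat\theta_{r,m}-\tilde\theta_r|,\qquad 0\le m\le n, \tag{7}$$
and in Theorem 3 the smallest minimiser of
$$|\hat\theta_{2,m}-\tilde\theta_2|+n^{-2/5}|\hat\theta_{3,m}-\tilde\theta_3|,\qquad m\in\mathscr M_n. \tag{8}$$
The pilot depends on $p$, but not on $q$ or $L$. These rules serve to show that the lower bounds are sharp, and we make no claim about their finite sample behaviour.

## 5. Proofs

Unless otherwise stated, $c$ and $C$ are positive constants depending only on $r,p,q,L$, and orders in probability are uniform on $\mathscr F$. Since $|\mathcal Ff|\le1$, the norms $\|\langle\xi\rangle^s\mathcal Ff\|$ and $\|f\|_\infty$ are bounded on $\mathscr F$.

We write $g_k=\int g\varphi_k$. We use the classical facts $|\varphi_k|\le1$, $\mathcal F\varphi_k=(-\mathrm i)^k\varphi_k$, $-\varphi_k''+x^2\varphi_k=(2k+1)\varphi_k$, and
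$$(xg)_k=\sqrt{\tfrac k2}\,g_{k-1}+\sqrt{\tfrac{k+1}2}\,g_{k+1},\qquad (g')_k=-\sqrt{\tfrac k2}\,g_{k-1}+\sqrt{\tfrac{k+1}2}\,g_{k+1}. \tag{9}$$
In particular $|\varphi_k^{(l)}|\le C_l(k+1)^{l/2}$.

We need two further published results. Uniformly on compact sets (Szegő, 1975, Section 8.22),
$$\varphi_k(x)=\Big(\frac2{\pi^2k}\Big)^{1/4}\Big\{\cos\big(\sqrt{2k}\,x-k\pi/2\big)+o(1)\Big\}. \tag{10}$$
For real $u\ge0$, the equivalence of Sobolev norms for the harmonic oscillator (see Yajima and Zhang, 2004) gives
$$\sum_k(k+1)^ug_k^2\le C_u\big(\|\langle x\rangle^ug\|^2+\|\langle\xi\rangle^u\mathcal Fg\|^2\big). \tag{11}$$

### 5.1. Proof of Theorems 1 and 2

We begin with five propositions. The first bounds one Hermite coefficient by the tail that begins with it. Its proof is modelled on the classical Landau–Kolmogorov inequalities on a half-line, with multiplication by $x$ acting as a difference operator on the coefficients.

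**Proposition 1.** *Let $v\ge1$, and suppose that $\|\langle x\rangle^vg\|\le1$ or $\|\langle\xi\rangle^v\mathcal Fg\|\le1$. Then, for all $k\ge0$,*
$$|g_k|^2\le C_v(k+1)^{-1/2}\Big(\sum_{j\ge k}|g_j|^2\Big)^{1-1/(2v)}.$$

*Proof:* The Fourier transform preserves each $|g_j|$. After separating real and imaginary parts, it therefore suffices to treat real $g$ under the first hypothesis.

First let $g$ be any real Schwartz function. Put $t_i^2=\sum_{j\ge k+i}(x^ig)_j^2$ and $s_i=\max_{l\le i}t_l$. By (9),
$$|g_j+g_{j+2}|\le C(j+1)^{-1/2}\big(|(xg)_{j+1}|+|g_{j+2}|\big).$$
Telescoping and the Cauchy–Schwarz inequality give
$$g_k^2+g_{k+1}^2=\sum_{j\ge k}(g_j-g_{j+2})(g_j+g_{j+2})\le C(k+1)^{-1/2}t_0(t_0+t_1). \tag{12}$$
Expanding one factor of $(xg)_j^2$ by (9) and regrouping, we find
$$t_1^2=\sum_{j\ge k+2}g_j(x^2g)_j+\sum_{j=k}^{k+1}\sqrt{\tfrac{j+1}2}\,g_j(xg)_{j+1}.$$
We bound the last sum by applying (12) to $(g,k)$ and to $(xg,k+1)$. This yields
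$$t_1^2\le t_0t_2+C\{t_0(t_0+t_1)t_1(t_1+t_2)\}^{1/2}.$$
The same inequality for $(x^{i-1}g,k+i-1)$ shows that $s_i^2\le s_{i-1}s_{i+1}+Cs_i(s_{i-1}s_{i+1})^{1/2}$. Hence $s_i^2\le Cs_{i-1}s_{i+1}$ for $i\ge1$, and so $s_1\le C_Bs_0^{1-1/B}s_B^{1/B}$ for every integer $B\ge1$. By (12),
$$g_k^2\le C_B(k+1)^{-1/2}\,t_0^{2-1/B}\,\|\langle x\rangle^Bg\|^{1/B}. \tag{13}$$
By density, (13) holds whenever its right side is finite.

Now let $\|\langle x\rangle^vg\|\le1$. We may assume $t_0>0$. Take an integer $B\ge v$ and put $R=t_0^{-1/v}\ge1$. Let $g^{[0]}$ be the restriction of $g$ to $\{\langle x\rangle\le R\}$, and for $j\ge1$ let $g^{[j]}$ be its restriction to $\{2^{j-1}R<\langle x\rangle\le2^jR\}$.

We have $\|g-g^{[0]}\|\le R^{-v}=t_0$ and $\|\langle x\rangle^Bg^{[0]}\|\le R^{B-v}$. Apply (13) to $g^{[0]}$, and (13) with $B=1$ to the other pieces. This gives
$$|g_k^{[j]}|\le C(k+1)^{-1/4}(2^jR)^{1/2-v},\qquad j\ge0.$$
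Summing over $j$ proves the claim, because $R^{1-2v}=t_0^{2-1/v}$. ■

From now on write $a_k=(f^{(r)})_k=\mathrm E\hat a_{r,k}$, $e_k=\hat a_{r,k}-a_k$ and $\sigma_m=m^{r+1/2}/n$. Then
$$Z_m:=\hat\theta_{r,m}-\theta_r=-T_m+N_m+2\Lambda_m, \tag{14}$$
where
$$T_m=\sum_{k>m}a_k^2,\qquad N_m=\sum_{k\le m}e_k^2,\qquad \Lambda_m=\sum_{k\le m}a_ke_k .$$

**Proposition 2.** *Let $f\in\mathscr F$, $n\ge2$ and $1\le m\le n$.*

(a) *We have $T_m\le Cm^{-u}$, $\mathrm EN_m\le C\sigma_m$, $\mathrm{Var}\,N_m\le Cm^{-1/2}\sigma_m^2$ and $\mathrm E\max_{k\le m}e_k^2\le Cm^{-1/2}\sigma_m\log n$.*

(b) *We have $(\mathrm E\Lambda_m^2)^{1/2}\le C\{m^{-1/4}(T_m+\sigma_m)+n^{-\alpha}\}$.*

(c) *There are constants $c_1,C_1>0$ such that, except with probability at most $C(m^{-1/2}+n^{-2\alpha}\sigma_m^{-2})$,*
$$c_1\sigma_m-2T_m\le Z_m\le C_1\sigma_m-T_m/2. \tag{15}$$

*Proof:* (a) The bound on $T_m$ follows from (11). Let $V_m$ be the span of $\varphi_0,\dots,\varphi_m$. By (9), each $w\in V_m$ has $w'\in V_{m+1}$ and $\|w'\|\le Cm^{1/2}\|w\|$. Put $Y(x)=(\varphi_k^{(r)}(x))_{k\le m}$. Taking suprema over unit vectors $w\in V_m$,
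$$|Y(x)|^2=\sup_ww^{(r)}(x)^2\le\sup_w\|w^{(r)}\|\,\|w^{(r+1)}\|\le Cm^{r+1/2}. \tag{16}$$
The covariance matrix $\Sigma$ of $Y(X_1)$ thus has trace at most $Cm^{r+1/2}$. Its operator norm is at most $\|f\|_\infty\sup_w\|w^{(r)}\|^2\le Cm^r$. The bounds on $N_m$ follow from $\mathrm EN_m=\mathrm{tr}\,\Sigma/n$ and
$$\mathrm{Var}\,N_m\le n^{-3}\,\mathrm E|Y(X_1)-\mathrm EY(X_1)|^4+2n^{-2}\,\mathrm{tr}\,\Sigma^2 .$$
The bound on the maximum follows from Hoeffding's inequality, since $|\varphi_k^{(r)}|\le Cm^{r/2}$ for $k\le m$.

(b) Let $w$ be the projection of $f^{(r)}$ on $V_m$. Then $\mathrm E\Lambda_m^2\le C\|w^{(r)}\|^2/n$. Since $\|w^{(r+1)}\|\le C'm^{1/2}\|w^{(r)}\|$, the frequencies $|\xi|>2C'm^{1/2}$ carry at most a quarter of $\|w^{(r)}\|^2$. On the remaining frequencies we write $w=(w-f^{(r)})+f^{(r)}$ and obtain
$$\|w^{(r)}\|\le C\big(m^{r/2}T_m^{1/2}+m^{(r-p)_+/2}\big).$$
After division by $n^{1/2}$, the first term becomes $m^{-1/4}(\sigma_mT_m)^{1/2}$. The second becomes $n^{-1/2}$ if $p\ge r$. If $p<r$, it is at most $n^{-\alpha}$ for $m\le n^{4/(4s+1)}$, and at most $m^{r+1/8}/n\le m^{-1/4}\sigma_m$ for larger $m$.

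(c) By (9) and (10), uniformly on $[-L,L]$,
$$\varphi_k^{(r)}(x)=\Big(\frac2{\pi^2k}\Big)^{1/4}(2k)^{r/2}\Big\{\cos\big(\sqrt{2k}\,x-(k-r)\pi/2\big)+o(1)\Big\}.$$
Hence $\varphi_k^{(r)}(x)^2+\varphi_{k+1}^{(r)}(x)^2\ge ck^{r-1/2}$ on that interval for large $k$. We have $n\mathrm EN_m\ge\int|Y|^2f-\theta_r$. The last condition in (3) therefore gives $\mathrm EN_m\ge c\sigma_m$ for $m\ge m_0$. Chebyshev's inequality, with (a) and (b), now gives (15). For $m<m_0$ the statement is trivial once $C$ is large. ■

Put $m_*=n^{2/(2u+2r+1)}$, $\tau=n^{-\beta_0}$ and $\rho=n^{-\min\{\alpha,\beta\}}$. Then
$$\tau=m_*^{-u}=\sigma_{m_*},\qquad n^{-\beta}=m_*^{-1/2}\tau^{1-1/(2v)}\le\tau. \tag{17}$$
By Proposition 2(a), for every fixed $A$,
$$\max_{k\le Am_*}e_k^2=O_p(m_*^{-1/2}\tau\log n)=o_p(n^{-\beta}). \tag{18}$$

**Proposition 3.** *Let $0<\delta<1/(2u+2r+1)$ and $\varepsilon>0$. There is $A$ such that the following holds for all large $n$ and all $f\in\mathscr F$. With probability at least $1-\varepsilon$, some integer $m\in[n^\delta,Am_*]$ satisfies $|Z_m|\le A\rho$ and $T_{m-1}\le A\tau$.*

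*Proof:* Let $M$ be the smallest integer $M\ge n^\delta$ with $T_M\le\sigma_M$, and write $\sigma=\sigma_M$. Then $M\le Cm_*$ and $\sigma\le C\tau$. Let $A_0\ge1$ be a large constant, on which the constants $C$ below do not depend.

If $\sigma\le A_0\rho$, take $m=M+1$. Proposition 2 gives $\mathrm E|Z_m|\le CA_0\rho$, and Markov's inequality settles this case.

Suppose that $\sigma>A_0\rho$. Then $\sigma>n^{-1/2}$, so $M\ge n^{1/(2r+1)}$ and $M/n^\delta\to\infty$. By minimality, $T_{M-1}>\sigma_{M-1}\ge\sigma/2$. Put $m_-=\lfloor M/D\rfloor$ and $m_+=DM$. We choose the integer $D\ge2$, depending only on the class, so that $C_1\sigma_{m_-}<\sigma/4$ and $c_1\sigma_{m_+}>2\sigma$. By Proposition 2 and (18), outside an event of probability $CA_0^{-2}+o(1)$,
$$Z_{m_-}<0<Z_{m_+}\le C\sigma,\qquad N_{m_+}\le C\sigma,\qquad \max_{k\le m_+}e_k^2\le n^{-\beta}.$$

Let $m\in(m_-,m_+]$ be the first index with $Z_m\ge0$. Since $a_k^2\le2\hat a_{r,k}^2+2e_k^2$,
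$$T_m\le T_{m_+}+2(Z_{m_+}-Z_m)+2N_{m_+}\le C\sigma .$$
The quantity $M^{-1/2}\sigma_M^{1-1/(2v)}$ increases with $M$, because $(r+1/2)(1-1/(2v))>1/2$. By (17) it is at most $Cn^{-\beta}$. Proposition 1 therefore gives
$$a_m^2\le CM^{-1/2}(a_m^2+\sigma)^{1-1/(2v)}\le C\,\frac{n^{-\beta}}{\sigma}\,(a_m^2+\sigma)\le\frac C{A_0}\,a_m^2+Cn^{-\beta}.$$
For large $A_0$ we conclude that $a_m^2\le Cn^{-\beta}$. Hence $T_{m-1}\le C\tau$ and $0\le Z_m\le\hat a_{r,m}^2\le Cn^{-\beta}$. ■

We turn to the lower bound. For a large odd integer $M$ put
$$\lambda=(2M+1)^{1/2},\qquad R=\lambda^{u/q},\qquad \Omega=\lambda^{u/p},\qquad J=\frac{\lambda^2}{R\Omega}=\lambda^{1-u/v}.$$
Note that $1\le J=o(\lambda)$. We construct a function with spatial scale $R$ and frequency scale $\Omega$ that occupies only about $J$ Hermite coefficients.

**Proposition 4.** *There are odd Schwartz functions $\psi=\psi_M$ with the following properties for large $M$, where $\gamma_k=(\psi^{(r)})_k$ and $\Gamma_m=\sum_{k>m}\gamma_k^2$.*

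(a) *For all integers $i,l\ge0$, $\|x^i\psi^{(l)}\|\le C_{i,l}R^i\Omega^{l-r}$.*

(b) *We have $\|\psi\|_1\le C\Omega^{1/2-r}$. Also $|\psi(x)|\le\Omega^{1/2-r}\Phi(x/R)$ for a Schwartz function $\Phi$ that does not depend on $M$.*

(c) *We have $\gamma_k^2\le C/J$. Moreover $\gamma_k=0$ unless $k-M-r$ is even and $|k-M|\le CJ$.*

(d) *There is $c_0>0$ with the following property. For every $\eta>0$ there are $c_\eta>0$ and indices $m_1<m_2$, both $M+O(J)$, such that*
$$\Gamma_{m_1}\ge c_0,\qquad \Gamma_{m_2}\le\eta,\qquad \Gamma_{m_2-1}\ge c_\eta,$$
*and $\gamma_k^2\ge c_\eta/J$ whenever $m_1<k\le m_2$ and $k-M-r$ is even.*

*Proof:* If $p=q$, then $J=1$ and $R=\Omega=\lambda$, and we take $\psi=\lambda^{-r}\varphi_M$. By (9), (a) holds, $|\gamma_{M-r+2j}|\to2^{-r}\binom rj$ for $0\le j\le r$, and all other $\gamma_k$ vanish. This gives (c) and (d), with $m_1=M-r-1$ and $m_2=M+r$.

If $p\ne q$, then $J\to\infty$. Let $\zeta=-1$ if $p<q$ and $\zeta=1$ if $p>q$. For $W\in C_c^\infty(\mathbb R)$ define
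$$\Psi_l[W]=J^{-1/2}\sum_j\zeta^jW(j/J)\,\varphi_{M+l+2j}.$$
Take $\psi=\Omega^{-r}\Psi_0[W_0]$, where $W_0(y)=\exp\{-1/(y(1-y))\}$ on $(0,1)$ and $W_0=0$ elsewhere. By (9), $x\Psi_l[W]=\Psi_{l+1}[W^+]$ and $(\Psi_l[W])'=\Psi_{l+1}[W^-]$, where
$$W^\pm(y)=\pm\sqrt{\tfrac{M+l+1+2Jy}2}\;W(y)+\zeta\sqrt{\tfrac{M+l+2+2Jy}2}\;W(y+1/J).$$
Both square roots equal $(\lambda/2)\{1+O(J/\lambda^2)\}$ in $C^\infty$ on compact sets, and $J/\lambda^2=o(1/J)$. Suppose that $W=W_M$ converges to $W_\infty$ in $C_c^\infty$. Then, in the same sense,
$$\lambda^{-1}W^\pm\to\zeta W_\infty\quad\text{if }\pm1=\zeta,\qquad (J/\lambda)\,W^\pm\to\tfrac12\zeta W_\infty'\quad\text{if }\pm1=-\zeta.$$

We have $(R,\Omega)=(\lambda/J,\lambda)$ if $p<q$, and $(R,\Omega)=(\lambda,\lambda/J)$ if $p>q$. In both cases multiplication by $x$ contributes a factor $R$, and differentiation a factor $\Omega$. Iteration proves (a) and (c). It also shows that, uniformly in $j$,
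$$J^{1/2}|\gamma_{M+r+2j}|=|W_*(j/J)|+o(1),$$
where $W_*=W_0$ if $p<q$ and $W_*=2^{-r}W_0^{(r)}$ if $p>q$.

On $(0,1)$ the ratio $W_*/W_0$ is a nonzero rational function, so $W_*$ has no zero in some interval $[y_1,1)$. Choose $y_2\in(y_1,1)$ with $\int_{y_2}^1W_*^2<\eta$. Then (d) holds with $m_i=M+r+2\lfloor Jy_i\rfloor$.

It remains to prove (b) in both cases. The differential equation of the Hermite functions gives
$$\|(x^2-\lambda^2)\psi\|\le\|\psi''\|+CJ\|\psi\|\le C\lambda\Omega^{1-r}.$$
Since $|x^2-\lambda^2|\ge\lambda\big||x|-\lambda\big|$, the function $(1+\big||x|-\lambda\big|/\Omega)\psi$ has norm at most $C\Omega^{-r}$. The Cauchy–Schwarz inequality yields the bound on $\|\psi\|_1$.

Finally, apply $\|w\|_\infty^2\le\|w\|\|w'\|$ to $w=\langle x/R\rangle^{2i}\psi$. By (a), the function $y\mapsto\sup_M\Omega^{r-1/2}|\psi_M(Ry)|$ is bounded and decays faster than every power. Let $b_j$ be its supremum on $[j,j+1]$. We may take $\Phi=\sum_jb_j\chi(\cdot-j)$, where $\chi\in C_c^\infty$ is nonnegative and at least 1 on $[0,1]$. ■

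Let $\|f\|_*$ be the sum of $\|f\|_1$ and the two norms in (3). The random fluctuations of $Z_m$ may be much larger than its jumps, so we cannot simply place $\theta_r$ in the middle of a jump. Instead we couple two densities whose error paths differ by a fraction of one jump.

**Proposition 5.** *Assume $u<r+1/2$, and let $f_*$ be a Schwartz density satisfying (3) strictly. For every sufficiently small $\kappa>0$ there are $c_*>0$ and Schwartz densities $f_n$, satisfying (3) strictly for large $n$, such that $\limsup_n\|f_n-f_*\|_*\le C\kappa$ and*
$$\liminf_{n\to\infty}\mathrm P_{f_n}\Big(\inf_{m\ge0}|Z_m|>c_*n^{-\beta}\Big)\ge\tfrac12 .$$

*Proof:* *Step 1: the densities.* Let $M\sim dm_*$ be odd, with $d>0$ to be chosen. Put
$$z=\kappa\lambda^{-u},\qquad G(x)=2z\Omega^{1/2-r}\Phi(x/R),\qquad \mu=\int G .$$
Since $R\le\lambda^u$ and $r\ge1$, we have $\mu\to0$. By Proposition 4(b) and the oddness of $\psi$,
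$$f_{n,t}=(1-\mu)f_*+G+tz\psi,\qquad 1\le t\le2,$$
is a Schwartz density.

By Proposition 4(a) and Hölder's inequality, the two norms in (3) of $z\psi$ are at most $Cz\Omega^p=C\kappa$ and $CzR^q=C\kappa$. Those of $G$ are at most $C\kappa(R\Omega)^{1/2-r}$, which tends to zero. Hence $\|f_{n,t}-f_*\|_*\le C\kappa+o(1)$, and (3) holds strictly for small $\kappa$ and large $n$.

For the rest of this proof, constants may also depend on $f_*,\kappa,d,\eta$. Put $\Delta=z^2/J$, so that $z^2\asymp\tau$ and $\Delta\asymp n^{-\beta}$. Under $f_{n,t}$ we have $a_k=b_k+tz\gamma_k$, where $b_k$ now denotes the $k$th coefficient of $(1-\mu)f_*^{(r)}+G^{(r)}$. The coefficients of $f_*^{(r)}$ decay faster than every power, and $\|G^{(r)}\|^2\le Cz^2/(R\Omega)=Cz^2J/\lambda^2$. Thus
$$\sum_{k>M/2}b_k^2=o(\Delta). \tag{19}$$

*Step 2: location of the crossing.* Take $m_1,m_2$ from Proposition 4(d). Then $T_{m_1}\ge c_0z^2/2$ and $T_{m_2}\le5\eta z^2$ for large $n$. Also $z^2\sim\kappa^2(2d)^{-u}\tau$ and $\sigma_{m_i}\sim d^{r+1/2}\tau$.

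Choose $d$ so small that $C_1\sigma_{m_1}\le T_{m_1}/4$. Then choose $\eta$ so small that $2T_{m_2}\le c_1\sigma_{m_2}/2$. The assumption $u<r+1/2$ gives $\beta_0<\alpha$. By (15), with probability tending to one uniformly in $t$,
$$Z_{m_1}\le-c\tau,\qquad Z_{m_2}\ge c\tau. \tag{20}$$

*Step 3: coupling.* Compare $t=1$ with $t=1+\nu/J$, where $0<\nu\le1/4$ is fixed below. A bar marks quantities belonging to the second density. Take independent, maximally coupled pairs $(X_i,\bar X_i)$. Since $u\ge1$,
$$\mathrm P(X_1\ne\bar X_1)\le z\|\psi\|_1/J\le C/(\lambda J)=o(J^{-2}).$$
By (16),
$$\mathrm E\sum_{k\le m_2}(\bar e_k-e_k)^2\le C\sigma_{m_2}\,\mathrm P(X_1\ne\bar X_1)=o(z^2/J^2). \tag{21}$$
Both $N_{m_2}$ and $\bar N_{m_2}$ are $O_p(z^2)$. Hence $\max_{m\le m_2}|\bar N_m-N_m|=o_p(\Delta)$.

Next, for $m\le m_2$,
$$|\bar\Lambda_m-\Lambda_m|\le\sum_{k\le m_2}|\bar a_k-a_k|\,|\bar e_k|+\sum_{k\le m_2}|a_k|\,|\bar e_k-e_k|.$$
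By Proposition 4(c) and (18), the first sum is at most $CzJ^{-1/2}\max_{k\le m_2}|\bar e_k|=o_p(\Delta)$. In the second sum, the part of $(a_k)$ that comes from $G+z\psi$ has $\ell_2$ norm $O(z)$, so it contributes $o_p(\Delta)$ by (21). The part that comes from $f_*$ has expected contribution at most
$$C\sum_k|(f_*^{(r)})_k|\,(k+1)^{r/2}\{\mathrm P(X_1\ne\bar X_1)/n\}^{1/2}=o(n^{-1/2}/J)=o(\Delta).$$

Finally, (19) shows that, uniformly for $m\ge m_1$,
$$\bar T_m-T_m=(2\nu+\nu^2/J)\,\Gamma_m\Delta+o(\Delta).$$
By (14), with probability tending to one,
$$\nu c_\eta\Delta\le Z_m-\bar Z_m\le C_2\nu\Delta\qquad\text{for all }m_1\le m<m_2, \tag{22}$$
where $C_2$ does not depend on $\nu$. Fix $\nu$ so that $C_2\nu\le c_\eta/4$.

*Step 4: the two paths cannot both come close to zero.* By (18) and (19), uniformly for $m_1<k\le m_2$,
$$Z_k-Z_{k-1}=\{z\gamma_k+o_p(\Delta^{1/2})\}^2 .$$
By Proposition 4(c) and (d), these increments are alternately $o_p(\Delta)$ and at least $(c_\eta-o_p(1))\Delta$. So, with probability tending to one, no two of the numbers $Z_{m_1},\dots,Z_{m_2}$ differ by an amount in
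$$I=\big[\nu c_\eta\Delta/2,\ 3c_\eta\Delta/8\big].$$

Choose $0<\varepsilon\le\nu c_\eta/4$ such that $\varepsilon\Delta<c\tau$, with $c$ as in (20). Suppose that $|Z_m|\le\varepsilon\Delta$ and $|\bar Z_{m'}|\le\varepsilon\Delta$ for some $m,m'$. By (20) and monotonicity, both indices lie strictly between $m_1$ and $m_2$. By (22),
$$Z_{m'}-Z_m=(Z_{m'}-\bar Z_{m'})+\bar Z_{m'}-Z_m\in I.$$
The probability that such $m,m'$ both exist therefore tends to zero. For one of the two densities, which we call $f_n$, we thus have $\inf_m|Z_m|\ge\varepsilon\Delta$ with probability at least $1/2-o(1)$. ■

*Proof of Theorem 2:* Part (a) is Proposition 5 with $f_*=f_{\rm N}$.

For part (b) we construct Schwartz densities $f^{[j]}$ satisfying (3) strictly, increasing sample sizes $n_j$, and radii $\varrho_j>0$. Start with $f^{[0]}=f_{\rm N}$ and $\varrho_0=1$. Apply Proposition 5 to $f_*=f^{[j-1]}$, choosing first $\kappa$ small and then $n_j$ large. This gives $f^{[j]}$ with
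$$\|f^{[j]}-f^{[j-1]}\|_*\le2^{-j}\min_{i<j}\varrho_i$$
and such that, at sample size $n_j$, the event $\inf_m|Z_m|>2\varepsilon_{n_j}n_j^{-\beta}$ has probability at least $2/5$.

At this fixed sample size, both $\theta_r$ and the law of the sample, in total variation, are continuous for $\|\cdot\|_*$. We can therefore choose $\varrho_j$ so that every density within distance $\varrho_j$ of $f^{[j]}$ gives probability at least $1/3$ to the event $\inf_m|Z_m|>\varepsilon_{n_j}n_j^{-\beta}$. The sequence $f^{[j]}$ converges to a density $f\in\mathscr F$ that lies within $\varrho_j$ of $f^{[j]}$ for every $j$. This $f$ has the required property.

If $p=q$ is an integer, add to $\|\cdot\|_*$ the seminorms $\|f^{(l)}\|_\infty$ for $0\le l\le s$, and $\|x^{s-l}f^{(l)}\|$ for $r\le l\le s$. They are $O(\kappa)$ for $z\psi=\kappa\lambda^{-s}\varphi_M$, and $o(1)$ for $G$ and $\mu f_*$. The construction then yields $f\in\mathscr D_{r,p}$. ■

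*Proof of part (a) of Theorem 1:* We recall the standard argument, because it is needed again below. The estimator (6) has bias $O(Q^{2l-2s})$. Since $f$ is bounded, its variance is at most
$$C\big(n^{-1}\|\ell_l*f\|^2+n^{-2}\|\ell_l\|^2\big)\le C\big(n^{-1}Q^{2(2l-s)_+}+n^{-2}Q^{4l+1}\big).$$
As $n\asymp Q^{2s+1/2}$, we obtain
$$\tilde\theta_l-\theta_l=O_p(Q^{2l-2s}+n^{-1/2}), \tag{23}$$
which is $O_p(n^{-\alpha})$ for $l=r$.

For the lower bound when $\alpha=1/2$, compare $f_{\rm N}$ with the centred normal density of standard deviation $1+n^{-1/2}$. The sample laws are contiguous, and each $\theta_l$ changes by an amount of exact order $n^{-1/2}$.

When $\alpha<1/2$, take a nonzero $\chi\in C_c^\infty(0,1)$ whose moments of orders $0,\dots,\lceil s\rceil$ vanish. For signs $\omega_j$ put
$$f_\omega(x)=f_{\rm N}(x)+\kappa Q^{-s}\sum_{j=0}^{Q-1}\omega_j\chi(Qx-j).$$
These densities lie in $\mathscr F$ for small $\kappa$. Under $f_{\rm N}$, the likelihood ratio of the uniform mixture of their sample laws has second moment at most $\cosh^Q(CnQ^{-2s-1})=O(1)$. No test can therefore separate the mixture from $f_{\rm N}$ with both errors tending to zero.

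The vanishing moments give $\int f_{\rm N}^{(2l)}(f_\omega-f_{\rm N})=O(Q^{-2s})$. Hence, uniformly in $\omega$,
$$\theta_l(f_\omega)-\theta_l(f_{\rm N})\sim\kappa^2\|\chi^{(l)}\|^2Q^{2l-2s},\qquad l\ge1. \tag{24}$$
For $l=r$ this is of order $n^{-\alpha}$, which proves the lower bound. ■

*Proof of parts (b) and (c) of Theorem 1:* With $m=\lceil m_*\rceil$, Proposition 2 gives $Z_m=O_p(\tau+n^{-\alpha})$. This is the upper bound in (b), because $\min\{\beta_0,\alpha\}=\min\{\beta_0,1/2\}$. The rule (7) satisfies
$$|Z_{\hat m}|\le\min_{m\le n}|Z_m|+2|\tilde\theta_r-\theta_r|,$$
which is $O_p(\rho)$ by Proposition 3 and (23).

If $u\ge r+1/2$, then $\beta\ge\beta_0\ge1/2=\alpha$, and both lower bounds follow from part (a).

Let $u<r+1/2$. The lower bound in (c) follows from part (a) and Theorem 2(a). For (b), use the construction of Proposition 5 with $f_*=f_{\rm N}$. If $m\le m_1$, then (20) gives $Z_m\le-c\tau$ under $f_{n,1}$. If $m>m_1$, then (15) gives $Z_m\ge Z_{m_1}\ge c\tau$ under $f_{\rm N}$, for which $T_{m_1}=0$. Both statements hold with probability tending to one. ■

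### 5.2. Proof of Theorem 3

Here $r=2$, and $a_k,T_m,\sigma_m,Z_m$ refer to this value. We need a uniform version of the classical expansion of $h_0$ (Hall et al., 1991), and a bound for $\hat\theta_{3,m}$.

**Proposition 6.** *Uniformly on $\mathscr F$, we have $\theta_2\asymp1$, $\theta_3=O(1)$ and*
$$h_0/h_2-1=O\big(n^{-2p'/5}+n^{-3/5}\big)=o(n^{-\alpha}),\qquad p'=\min\{p,2\}.$$

*Proof:* With $S=|\mathcal Ff|^2$,
$$\mathrm{MISE}(h)=\frac{k_0}{nh}-\frac1n\int e^{-h^2\xi^2}S(\xi)\,d\xi+\int\big(1-e^{-h^2\xi^2/2}\big)^2S(\xi)\,d\xi .$$
By (3), $\int S=\|f\|^2\ge1/(8L)$. As $S\le1$, it follows that $\int_{|\xi|>c}S\ge c$. Thus $\theta_2\ge c$ and $\mathrm{MISE}(h)\ge c\min\{1,h^4\}-C/n$. Since $\mathrm{MISE}(n^{-1/5})\le Cn^{-4/5}$, we get $h_0\le Cn^{-1/5}$. The upper bounds on $\theta_2$ and $\theta_3$ follow from (3).

For all $y\ge0$ we have $2y(e^{-y/2}-e^{-y})=y^2-\frac34y^3+O(y^{2+p'})$. The equation $\mathrm{MISE}'(h_0)=0$ therefore reads
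$$\frac{k_0}n=h_0^5\Big\{\theta_2-\tfrac34h_0^2\theta_3+O(h_0^{2p'})\Big\}+O(h_0^3/n).$$
Solving for $h_0$ gives the expansion. The last equality holds because $2p'/5>\alpha$ and $3/5>\alpha$. ■

**Proposition 7.** *For $m\ge1$ and $f\in\mathscr F$,*
$$\mathrm E(\hat\theta_{3,m}-\theta_3)_+\le C(m\sigma_m+m_*\tau+n^{-1/2}). \tag{25}$$
*If $p=q$ or $u\ge5/4$, then for every fixed $A$,*
$$n^{-2/5}\max\big\{|\hat\theta_{3,m}-\theta_3|:\ 1\le m\le Am_*,\ T_{m-1}\le A\tau\big\}=o_p(\rho). \tag{26}$$

*Proof:* Use the decomposition (14) for the third derivative, marking its terms with a superscript. By (16), $\mathrm EN_m^{(3)}\le Cm\sigma_m$.

By (9) and (11), $\sum_k(k+1)^{u-1}(f''')_k^2\le C$. Hence
$$\mathrm E(\Lambda_m^{(3)})^2\le\frac Cn\sum_{k\le m}(k+1)^3(f''')_k^2\le\frac{Cm^{(4-u)_+}}n .$$
The square root of this bound is $O(n^{-1/2})$ if $u\ge4$. If $u<4$, we use $n=m_*^{u+5/2}$ to see that it is $O(m_*\tau)$ for $m\le m_*$ and $O(m\sigma_m)$ for $m>m_*$. Thus the right side of (25) bounds $\mathrm E|N_m^{(3)}+2\Lambda_m^{(3)}|$, which proves (25).

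By (9) and Hölder's inequality,
$$T_m^{(3)}\le C\sum_{k\ge m}(k+1)a_k^2\le CT_{m-1}^{1-1/u}.$$
This is $O(m_*\tau)$ for the indices in (26). They form a deterministic interval, so by monotonicity the maximum is attained at one of its ends. The maximum is therefore $O_p(m_*\tau+n^{-1/2})$. Finally,
$$n^{-2/5}m_*\tau=n^{-\beta}\,m_*^{(1-u/v-4u/5)/2},$$
and the last exponent is negative if $p=q$ or $u\ge5/4$. ■

*Proof of the upper bounds in parts (a) and (b):* Since $Q^2=O(n^{4/13})=o(n^{2/5})$, (23) gives
$$|\tilde\theta_2-\theta_2|+n^{-2/5}|\tilde\theta_3-\theta_3|=O_p(n^{-\alpha}).$$
The index supplied by Proposition 3 lies in $\mathscr M_n$ for large $n$, because $m_*\le n^{2/7}$. It is also one of the indices in (26). The rule (8) therefore satisfies
$$|\hat\theta_{2,\hat m}-\theta_2|+n^{-2/5}|\hat\theta_{3,\hat m}-\theta_3|=O_p(\rho).$$
Hence $\hat h_{i,\hat m}/h_i-1=O_p(\rho)$ for $i=1,2$. Proposition 6 and $h_2/h_1-1=O(n^{-2/5})$ complete the argument. ■

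*Proof of the lower bound in part (a):* We have $\hat h_{1,m}/h_1=(\hat\theta_{2,m}/\theta_2)^{-1/5}$ and $h_0/h_1-1=O(n^{-2/5})$. If $\min\{\alpha,\beta\}<2/5$, the claim follows from Theorem 1(c).

Otherwise take $f=f_{\rm N}$, whose second derivative lies in $V_2$. For every $m\ge2$ we then have $\hat\theta_{2,m}\ge\hat\theta_{2,2}=\theta_2+O_p(n^{-1/2})$. Thus $\max_{m\in\mathscr M_n}\hat h_{1,m}\le h_1\{1+O_p(n^{-1/2})\}$. On the other hand, Proposition 6 with $p'=2$ gives $h_0/h_1-1\ge cn^{-2/5}$. ■

*Proof of the lower bound in part (b):* In both testing problems used for Theorem 1(a), the change in $\theta_3$ is $o(n^{2/5})$ times the change in $\theta_2$; see (24). The relative change in $h_2$, and by Proposition 6 in $h_0$, thus has exact order $n^{-\alpha}$. No selector can improve on this rate.

It remains to treat $\beta<\alpha$, which forces $u<5/2$. Let $f_n$ be the densities of Proposition 5, for any admissible $f_*$ and $\kappa$, on which constants may now depend. We show that
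$$\liminf_{n\to\infty}\mathrm P_{f_n}\Big(\min_{m\in\mathscr M_n}|\hat h_{2,m}/h_2-1|>cn^{-\beta}\Big)\ge\tfrac12. \tag{27}$$
Up to a positive factor of exact order one, $\hat h_{2,m}/h_2-1$ equals
$$\big\{F(\hat\theta_{2,m},\hat\theta_{3,m})-F(\theta_2,\hat\theta_{3,m})\big\}+\tfrac3{20}k_0^{2/5}\theta_2^{-8/5}n^{-2/5}(\hat\theta_{3,m}-\theta_3). \tag{28}$$
Both terms of $F(x,y)$ are nonincreasing in $x$ when $y\ge0$. The expression in braces therefore has the sign of $-Z_m$ and modulus at least $c\min\{1,|Z_m|\}$.

Since $f_*$ is a Schwartz function, $T_{m-1}\le C\tau$ for all $m\ge n^\delta$. Let $A$ be large. On $n^\delta\le m\le Am_*$, the second term of (28) is uniformly $o_p(n^{-\beta})$ by (26). Proposition 5 then gives the required bound on this range.

For $Am_*<m\le n^{6/17}$, consider the $O(\log n)$ grid points $2^j\lceil Am_*\rceil\le2n^{6/17}$. Since $A$ is large, $2T_m\le c_1\sigma_m/2$ at these points, and the exceptional probabilities in (15) sum to $o(1)$. At the same points apply (25) with Markov's inequality. By monotonicity between grid points, with probability tending to one,
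$$Z_m\ge c\sigma_m\qquad\text{and}\qquad\hat\theta_{3,m}-\theta_3\le Cm\sigma_m\log^2n$$
throughout this range. Here $\sigma_m\le1$ and $n^{-2/5}m\log^2n\to0$ uniformly. Hence (28) is at most $-c\sigma_m\le-c\tau\le-cn^{-\beta}$.

This proves (27). By Proposition 6, $h_2$ may be replaced by $h_0$ in it. ■

*Proof of part (c):* Repeat the construction in the proof of Theorem 2(b), using (27) and replacing $\varepsilon_n$ by $2\varepsilon_n+n^{\beta-\alpha}$. This is possible because, for fixed $n$, $h_2$ is continuous for $\|\cdot\|_*$. Proposition 6 then transfers the conclusion from $h_2$ to $h_0$. The assertion for $p=q$ follows as before.

For $(p,q)=(3,2)$ we have $R=\lambda$, $\Omega=\lambda^{2/3}$ and $z=\kappa\lambda^{-2}$. Add to $\|\cdot\|_*$ the seminorms $\|f^{(l)}\|_1$ for $l\le4$, and $\|xf'''\|$. By Proposition 4(a),
$$z\|\psi^{(l)}\|_1\le CzR^{1/2}\Omega^{l-2}\le C\lambda^{-1/6},\qquad z\|x\psi'''\|\le C\lambda^{-1/3}.$$
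The same seminorms of $G$ and $\mu f_*$ also tend to zero. The limit density therefore has integrable derivatives up to order 4, and $x^2f''$, $xf'''$ and $f^{(4)}$ are in $L_2$. Since it has five derivatives in $L_2$, those up to order 4 are bounded and continuous. ■

## References

Belomestny, D., Comte, F., Genon-Catalot, V. (2019). Sobolev-Hermite versus Sobolev nonparametric density estimation on $\mathbb R$. *Ann. Inst. Statist. Math.* 71, 29–62.

Bickel, P.J., Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* 50, 381–393.

Chacón, J.E., Montanero, J., Nogales, A.G., Pérez, P. (2007). On the existence and limit behavior of the optimal bandwidth for kernel density estimation. *Statist. Sinica* 17, 289–300.

Comte, F., Duval, C., Sacko, O. (2020). Optimal adaptive estimation on $\mathbb R$ or $\mathbb R^+$ of the derivatives of a density. *Math. Methods Statist.* 29, 1–31.

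Hall, P., Marron, J.S. (1991). Lower bounds for bandwidth selection in density estimation. *Probab. Theory Related Fields* 90, 149–173.

Hall, P., Sheather, S.J., Jones, M.C., Marron, J.S. (1991). On optimal data-based bandwidth selection in kernel density estimation. *Biometrika* 78, 263–269.

Hjort, N.L. (2026). Towards semiparametric bandwidth selectors for kernel density estimators. arXiv:2602.13518 (report dated 1999).

Jones, M.C., Sheather, S.J. (1991). Using non-stochastic terms to advantage in kernel-based estimation of integrated squared density derivatives. *Statist. Probab. Lett.* 11, 511–514.

Laurent, B. (1997). Estimation of integral functionals of a density and its derivatives. *Bernoulli* 3, 181–211.

Szegő, G. (1975). *Orthogonal polynomials*, 4th edition. Providence: American Mathematical Society.

Tenreiro, C. (2020). Bandwidth selection for kernel density estimation: a Hermite series-based direct plug-in approach. Preprint 20–02, Departamento de Matemática, Universidade de Coimbra.

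Yajima, K., Zhang, G. (2004). Local smoothing property and Strichartz inequality for Schrödinger equations with potentials superquadratic at infinity. *J. Differential Equations* 202, 81–110.
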